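\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs,xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cl}{\mathit{cl}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\prf}{\mathit{pref}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\Cred}{\mathrm{Cred}}
\newcommand{\Skept}{\mathrm{Skept}}
\newcommand{\cS}{\mathcal{S}}

\title{How Much Can Splitting Save? SETH-Tight Bounds for\\ Argumentation with Collective Attacks and Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting evaluates an argumentation framework part by part in order to shrink an exponential search space. We determine how much it can save in the worst case for \emph{bipolar set-based argumentation frameworks (BSAFs)}. All our lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH).
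First, for \emph{every} polynomial-time constructible family of first parts, deciding acceptance in the whole framework needs time essentially at least the number of extensions of the first part. Grounded reasoning has to pay for all complete extensions, and preferred reasoning for all admissible sets.
Second, for every fixed bound $b$ on the size of the parts, we find the optimal base of the running time under the five standard semantics, for frameworks without supports, for BSAFs, and for non-flat assumption-based argumentation (ABA). In BSAFs, each part saves a factor asymptotic to $\sqrt{\pi b/2}$ over exhaustive search under stable, complete and grounded semantics, and nothing under preferred semantics. In non-flat ABA, only the saving under stable semantics remains.
Third, if all attacks that can fire have at most one attacker, we list the complete and grounded extensions of a BSAF with $n$ arguments in time $O^*(3^{n/2})$ without any splitting. This base is optimal for acceptance even if all parts have size at most two.
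\end{abstract}

\section{Introduction}

Formal argumentation represents a debate by arguments and the relations between them, and draws conclusions from \emph{extensions}, the sets of arguments that can be accepted together. Dung's argumentation frameworks (AFs)~\cite{Dung95} have a binary attack relation only. SETAFs~\cite{NP06} let arguments attack jointly, and bipolar set-based argumentation frameworks (BSAFs)~\cite{BRU24} add joint supports. BSAFs capture general, that is, non-flat, assumption-based argumentation (ABA)~\cite{BDKT97}.

A framework with $n$ arguments has $2^n$ candidate extensions. \emph{Splitting}~\cite{LT94,Baumann11} is a standard way to avoid inspecting them all: one evaluates a first part on its own and then continues each of its extensions into the rest. Experiments on AFs show substantial gains~\cite{BBW11}. Recently, Berthold, Bl\"umel, Buraglio and Rapberger~\cite{BBBR26} carried splitting over to BSAFs, with attacks crossing the cut forwards and supports crossing it backwards. Their procedure is designed to return all admissible, complete and stable extensions, whereas it may miss preferred and grounded ones. They propose it as a basis for efficient algorithms and expect it to transfer to non-flat ABA.

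Splitting theorems establish correctness. They leave open the question that motivates them: how much time does a splitting save? In particular, one would like to know whether some better procedure could skip most extensions of the first part, what it costs to recover the missing grounded and preferred extensions, and whether the savings reach non-flat ABA.

We answer these questions for the worst case, measuring time by the base $\lambda$ of a running time $O^*(\lambda^n)$. The upper bounds are unconditional and deterministic. The lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH) and apply to every algorithm, whether or not it uses splitting. Throughout, supports have non-empty tails. We obtain the following results.
\begin{itemize}
\item For every polynomial-time constructible family of first parts, no algorithm is exponentially faster than going through the stable extensions (for stable semantics), the complete extensions (for complete and grounded semantics), or the admissible sets (for preferred semantics) of the first part. No other structural property of that part helps. The proof hashes an arbitrary set family onto the assignments of a formula. \hfill{\color{gray}Section~\ref{sec:first}}
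\item For every fixed part size, we determine the optimal base of all credulous and skeptical acceptance problems for SETAFs, BSAFs and non-flat ABA (Table~\ref{tab:main}). For this we give a splitting algorithm that finds all grounded extensions of a BSAF. We also show that a BSAF has at most $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ complete extensions. \hfill{\color{gray}Section~\ref{sec:width}}
\item If only attacks with at most one attacker can fire, the optimal bases are $\sqrt[3]{3}$, $\sqrt3$ and $2$, depending on the problem. We attain them without splitting, and they cannot be improved when all parts have size at most three. \hfill{\color{gray}Section~\ref{sec:pair}}
\end{itemize}
Full proofs are given in the appendix.

\section{Background}

\subsection{Bipolar SETAFs}

We follow the definitions of~\cite{BRU24,BBBR26}.

\begin{definition}
A \emph{BSAF} $F=(A,R,S)$ consists of a finite set $A$ of arguments, attacks $R\subseteq 2^A\times A$ and supports $S\subseteq 2^A\times A$. A link $(T,h)$ has \emph{tail} $T$ and \emph{head} $h$. If $S=\emptyset$, then $F$ is a \emph{SETAF}.
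\end{definition}

We assume that supports have non-empty tails, and write $(t,h)$ for $(\{t\},h)$. A set $E\subseteq A$ is \emph{closed} if it contains the head of every support whose tail it contains, and $\cl(E)$ is its least closed superset. Let $E^+=\{h\mid (T,h)\in R,\ T\subseteq E\}$. The set $E$ \emph{attacks} each argument in $E^+$ and each set that meets $E^+$. It is \emph{conflict-free} if $E\cap E^+=\emptyset$. It \emph{defends} $a$ if it attacks every closed set that attacks $a$; equivalently, if it attacks $\cl(T)$ for all $(T,a)\in R$. The arguments defended by $E$ depend only on $E^+$, and do so monotonically. A closed conflict-free set defends no argument that it attacks.

\begin{definition}
A set is \emph{admissible} ($\adm$) if it is closed, conflict-free and defends its members. An admissible set is \emph{complete} ($\com$) if it contains all arguments it defends, and \emph{stable} ($\stb$) if it attacks all other arguments. The \emph{grounded} ($\grd$) extensions are the minimal complete sets. The \emph{preferred} ($\prf$) extensions are the maximal admissible sets.
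\end{definition}

Stable extensions are complete. In a SETAF, every admissible set has a least complete superset, obtained by repeatedly adding defended arguments~\cite{NP06}. In a BSAF there may be no grounded extension, or several.

The problem $\Cred_\sigma$ asks whether a given argument lies in some $\sigma$-extension. The problem $\Skept_\sigma$ asks whether it lies in all of them, which is vacuously true if there are none. We have $\Cred_\adm=\Cred_\prf$ and $\Skept_\com=\Skept_\grd$. The problem $\Skept_\adm$ is trivial since $\emptyset$ is admissible.

An \emph{ABA framework} $D$ has finitely many rules $p\leftarrow p_1,\dots,p_k$ over atomic sentences, a set $A$ of assumptions among the sentences, and a contrary sentence $\overline a$ for each $a\in A$. Let $\mathit{Th}(T)$ be the set of sentences derivable from $T\subseteq A$ by the rules whose heads are not assumptions. The BSAF $F_D$ on $A$ has an attack $(T,a)$ for each minimal $T$ with $\overline a\in\mathit{Th}(T)$. It has a support $(T,a)$ for each minimal $T$ such that $\mathit{Th}(T)$ contains the body of a rule with head $a$. This is the instantiation of~\cite{BRU24} with derivations cut at assumptions. It has the same closed sets as $D$, and these attack the same assumptions, so it has the same extensions. The BSAF $F_D$ may be exponentially larger than $D$, but $E^+$ and $\cl(E)$ can be computed from $D$ in polynomial time. Every BSAF can be written as an ABA framework with one rule per link.

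\subsection{Splitting}

\begin{definition}[Splitting Sequence]
Let $(A_1,\dots,A_m)$ be an ordered partition of the arguments of $F$ into \emph{parts}, and write $\ell(a)=i$ for $a\in A_i$. It is a \emph{splitting sequence} if
\[
\ell(t)\le\ell(h)\ \text{ for all }(T,h)\in R,\ t\in T,\qquad
\ell(h)\le\ell(t)\ \text{ for all }(T,h)\in S,\ t\in T.
\]
We say that $F$ has \emph{width at most $b$} if it comes with such a sequence in which all parts have size at most $b$. For an ABA framework $D$, these notions refer to $F_D$.
\end{definition}

Equivalently, each prefix $P_i=A_1\cup\dots\cup A_i$ and its complement form a splitting in the sense of~\cite{BBBR26}. Each prefix is closed. The \emph{restriction} of $F$ to a set of arguments keeps the links that lie entirely within that set. We use the splitting theorem for SETAFs in the following form.

\begin{theorem}[\cite{BDKW24,BDW26}]\label{thm:setaf}
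Let $(A_1,A_2)$ be a splitting sequence of a SETAF $G$, let $G_1$ be the restriction of $G$ to $A_1$, and let $\sigma\in\{\stb,\com,\prf\}$. For each $E_1\in\sigma(G_1)$ one can compute in polynomial time a SETAF $G_2^{E_1}$ on a subset of $A_2$, such that
$\sigma(G)=\{E_1\cup E_2\mid E_1\in\sigma(G_1),\ E_2\in\sigma(G_2^{E_1})\}$.
\end{theorem}

\subsection{Exponential Time}

The notation $O^*$ hides factors polynomial in the input size. The \emph{base} of a problem on a class of frameworks is the infimum of all $\lambda\ge1$ for which a bounded-error randomized algorithm solves it in time $O^*(\lambda^{|A|})$. By \emph{SETH}~\cite{IP01} we mean the following hypothesis: for every $\lambda<2$ there is a $k$ such that no bounded-error randomized algorithm decides the satisfiability of $k$-CNFs with $m$ variables in time $O^*(\lambda^m)$.

\begin{theorem}[Sparsification~\cite{IPZ01}]\label{thm:sparse}
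For all $k$ and $\gamma>0$ there is a constant $C$ such that a $k$-CNF with $m$ variables can be rewritten in time $O^*(2^{\gamma m})$ as a disjunction of at most $2^{\gamma m}$ $k$-CNFs on the same variables, each with at most $Cm$ clauses.
\end{theorem}

\section{Splitting off an Arbitrary First Part}\label{sec:first}

Suppose that the first part of a splitting is known in advance and contains almost all arguments. It may be acyclic, highly symmetric, or easy in some other way. One could hope to exploit this and to treat its extensions in bulk. We show that under SETH this never gives an exponential gain. The reason is that a small second part can test the following kind of constraint.

\begin{definition}[Quota Instance]
A \emph{quota instance} over $[n]=\{1,\dots,n\}$ consists of a partition into \emph{blocks} $B_1,\dots,B_r$, \emph{quotas} $0\le t_i\le|B_i|$, and a set of \emph{patterns}. A pattern is a pair $(U,Z)$, where $U$ is a union of blocks, $Z\subseteq U$, and $|Z\cap B_i|=t_i$ for all $B_i\subseteq U$. A set $X\subseteq[n]$ is
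\begin{itemize}
\item a \emph{solution} if $|X\cap B_i|=t_i$ for all $i$ and $X\cap U\ne Z$ for all patterns;
\item an \emph{upper solution} if $|X\cap B_i|\ge t_i$ for all $i$ and $Z\not\subseteq X$ for all patterns;
\item a \emph{lower solution} if $|X\cap B_i|\le t_i$ for all $i$ and $X$ meets $U\setminus Z$ for all patterns.
\end{itemize}
\end{definition}

A solution is both an upper and a lower solution. Conversely, trimming an upper solution to the quotas gives a solution, and so does filling up a lower solution.

\begin{example}
Take the blocks $\{1,2\}$ and $\{3,4\}$, both with quota $1$, and the pattern $([4],\{1,3\})$. Let the first part consist of the unattacked arguments $1,2,3,4$ and an argument $\bot$ that is attacked by the empty set. Let $1$ and $2$ each attack $z_1$, let $3$ and $4$ each attack $z_2$, and let $z_1$ and $z_2$ each attack $q$. Finally, let $\{1,3,q\}$ support $\bot$. The admissible sets containing $q$ are the sets $X\cup\{q\}$ where $X$ is an upper solution. None of them continues $[4]$, the only preferred extension of the first part.
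\end{example}

Here $\bot$ serves as in the type-1-constraints of~\cite{BBBR26}. The construction needs one new argument per block and none per pattern. The difficulty is that we have no control over which sets are extensions of the first part. The next lemma says that only their number matters.

\begin{lemma}\label{lem:quota}
Assume SETH. Let $1<\mu<\lambda\le2$, and let $\cS_n\subseteq2^{[n]}$ be arbitrary families with $|\cS_n|\ge\lambda^{n-o(n)}$. For every $g_0$ there are constants $g\ge g_0$ and $C$ such that the following task has no bounded-error algorithm with running time $O^*(\mu^n)$. Given a quota instance over $[n]$ with $\lceil n/g\rceil$ blocks of size at most $g$ and at most $Cn$ patterns, accept if it has a solution in $\cS_n$, and reject if it has no solution at all.
\end{lemma}

\begin{definition}[Continuation]
Let $G$ be a BSAF on $[n]$. An \emph{$\varepsilon$-continuation} of $G$ is a BSAF $F$ with a splitting sequence that consists of $[n]\cup\{\bot\}$, followed by at most $\varepsilon n$ singletons, such that the restriction of $F$ to the first part is $G$ together with the attack $(\emptyset,\bot)$.
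\end{definition}

Let $\hat\sigma=\stb$ for $\sigma=\stb$, let $\hat\sigma=\com$ for $\sigma\in\{\com,\grd\}$, and let $\hat\sigma=\adm$ for $\sigma=\prf$.

\begin{theorem}\label{thm:first}
Assume SETH. Let $\sigma\in\{\stb,\com,\grd,\prf\}$, and let $G_n$ be BSAFs on $[n]$, constructible in time polynomial in $n$, with $|\hat\sigma(G_n)|\ge\lambda^{n-o(n)}$. Let $1<\mu<\lambda$ and $\varepsilon>0$.
\begin{enumerate}
\item Neither $\Cred_\sigma$ nor $\Skept_\sigma$ can be solved in time $O^*(\mu^n)$ on the $\varepsilon$-continuations of the $G_n$.
\item If $\sigma\in\{\com,\grd\}$ and the $G_n$ are SETAFs, this holds even if all links not in $G_n$ have tails of size at most two.
\end{enumerate}
\end{theorem}

For $\sigma\in\{\stb,\com,\adm\}$, every $\sigma$-extension of a continuation restricts to a $\sigma$-extension of the first part~\cite{BBBR26}. Given the list $\sigma(G_n)$, splitting therefore takes time $O^*(2^{\varepsilon n}|\sigma(G_n)|)$. By Theorem~\ref{thm:first}, this is essentially optimal for every such family of first parts, apart from the cost of producing the list. For the other two semantics, the theorem gives a price for the extensions that the procedure of~\cite{BBBR26} misses. A SETAF has a single grounded extension, yet grounded reasoning on its continuations is at least as expensive as visiting all its complete extensions.

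\section{Splitting into Parts of Bounded Size}\label{sec:width}

We now turn to the most favourable case, in which all parts are small. Let $s(j)=\binom{j}{\lfloor j/2\rfloor}$, and let $c(j)$ be the largest number of complete extensions of a SETAF with $j$ arguments. Put
\[
s_b=\max_{1\le j\le b}s(j)^{1/j},\qquad c_b=\max_{1\le j\le b}c(j)^{1/j}.
\]

\begin{example}\label{ex:M}
For $j\ge2$, let $M_j$ be the SETAF on $j$ arguments in which each set of size $\lfloor j/2\rfloor$ attacks every argument outside it. These $s(j)$ sets are its stable extensions and also its preferred extensions. The empty set is complete as well, so $c(j)>s(j)$. We have $s_1=c_1=1$, $s_2=\sqrt2$ and $c_2=\sqrt3$.
\end{example}

Berthold et al.~\cite{BBBR26} show that attack tails can be replaced by their closures. After this step, supports only act as a filter. Let $F^c$ be the SETAF on $A$ with the attacks $(\cl(T),h)$ for $(T,h)\in R$.

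\begin{lemma}\label{lem:close}
For $\sigma\in\{\adm,\com,\stb\}$, the $\sigma$-extensions of $F$ are the $\sigma$-extensions of $F^c$ that are closed in $F$. Every splitting sequence of $F$ is a splitting sequence of $F^c$.
\end{lemma}

\begin{example}
In a counterexample to grounded splitting from~\cite{BBBR26}, the attacks are $(a,b)$, $(b,a)$, $(a,c)$ and $(c,e)$, and $d$ supports $e$. Here $\com(F^c)$ consists of $\{d\}$, $\{a,d,e\}$ and $\{b,c,d\}$. Only the second set is closed, so it is grounded in $F$ although it is not minimal in $\com(F^c)$.
\end{example}

Thus one has to filter first and minimize afterwards. Comparing all pairs of complete extensions would square the running time. We avoid this by showing that inclusion on $\com(F^c)$ is generated by steps that begin in a single part.

\begin{proposition}\label{prop:list}
For fixed $b$, all complete and all grounded extensions of a BSAF with $n$ arguments and width at most $b$ can be listed in time $O^*(c_b^n)$.
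\end{proposition}

We can now state the exact effect of splitting on the running time.

\begin{theorem}\label{thm:width}
Assume SETH and fix $b\ge1$. On frameworks of width at most $b$, the bases of the acceptance problems are those in Table~\ref{tab:main}. The upper bounds hold without SETH and are attained by deterministic algorithms.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
& $\Cred_\stb$, $\Skept_\stb$ & $\Cred_\com$ & $\Cred_\grd$, $\Skept_\grd$ & $\Cred_\prf$, $\Skept_\prf$\\
\midrule
SETAFs & $s_b$ & $s_b$ & $1$ & $s_b$\\
BSAFs & $s_b$ & $c_b$ & $c_b$ & $2$\\
non-flat ABA & $s_b$ & $2$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\caption{Optimal bases under SETH at width at most $b$. The exponent is the number of arguments or assumptions. Recall that $\Cred_\adm=\Cred_\prf$ and $\Skept_\com=\Skept_\grd$.}\label{tab:main}
\end{table}

Base $2$ is attainable without any splitting, so an entry $2$ means that splitting gives no exponential gain in the worst case, even when all parts are singletons. It remains to estimate $c_b$. Complete extensions need not form an antichain, so Sperner's theorem does not apply. Nevertheless, its bound is asymptotically correct.

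\begin{theorem}\label{thm:count}
Every BSAF with $j$ arguments has at most $c(j)$ complete extensions, and $c(j)=(1+o(1))\binom{j}{\lfloor j/2\rfloor}$. Consequently, as $b\to\infty$, both $s_b$ and $c_b$ are of the form
\[
2\cdot\bigl((1+o(1))\,\pi b/2\bigr)^{-1/(2b)}.
\]
\end{theorem}

In other words, wherever $s_b$ or $c_b$ appears in Table~\ref{tab:main}, each of the $n/b$ parts saves a factor of about $\sqrt{\pi b/2}$ over exhaustive search.

\section{Splitting Frameworks with Pairwise Attacks}\label{sec:pair}

The frameworks $M_j$ rely on large collective attacks. We now consider frameworks in which defeat works as in an AF, while supports remain arbitrary. We still allow attacks that can never fire but call for a defence, such as those that represent undecided links in~\cite{BBBR26}.

\begin{definition}[Pairwise BSAF]
An attack is \emph{dormant} if its tail contains an argument $t$ with $(t,t)\in R$. A BSAF is \emph{pairwise} if every attack is dormant or has a tail of size at most one.
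\end{definition}

All AFs and all bipolar AFs in the sense of~\cite{UPRT24} are pairwise. To evaluate pairwise BSAFs without a splitting, we search through the sets $E^+$ instead of the sets $E$. Call a conflict-free set $I$ \emph{irredundant} if $(I\setminus\{v\})^+\ne I^+$ for all $v\in I$. Every conflict-free set $E$ has an irredundant subset $I$ with $I^+=E^+$.

\begin{example}
A framework without attacks has $2^n$ conflict-free sets, but only $\emptyset$ is irredundant. In a disjoint union of $n/2$ mutually attacking pairs, all $3^{n/2}$ conflict-free sets are irredundant.
\end{example}

The second framework is extremal.

\begin{lemma}\label{lem:irr}
A pairwise BSAF with $n$ arguments has at most $3^{n/2}$ irredundant sets.
\end{lemma}

\begin{theorem}\label{thm:pair}
The complete and the grounded extensions of a pairwise BSAF with $n$ arguments can be listed in time $O^*(3^{n/2})$. Assuming SETH, the bases on pairwise BSAFs are
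\begin{enumerate}
\item $\sqrt[3]3$ for $\Cred_\stb$ and $\Skept_\stb$;
\item $\sqrt3$ for $\Cred_\com$, $\Cred_\grd$, $\Skept_\grd$ and $\Cred_\prf$;
\item $2$ for $\Skept_\prf$.
\end{enumerate}
The bases are the same on pairwise BSAFs of width at most $3$. For complete and grounded semantics, they remain the same if the width and the sizes of all tails are at most $2$.
\end{theorem}

Hence, under SETH, pairwise frameworks that admit no splitting have no larger base than those that fall apart into triples.

\section{Related Work}

Splitting goes back to logic programming~\cite{LT94}. It has been developed for AFs~\cite{Baumann11}, for SETAFs and flat ABA~\cite{BDKW24,BDW26}, and for BSAFs~\cite{BBBR26}, and it has been evaluated experimentally~\cite{BBW11}. From~\cite{BBBR26} we take the notion of splitting, the closing of attacks, and the use of a defeated dummy argument as a constraint. We are not aware of earlier matching upper and lower bounds on the base of acceptance problems in split frameworks.

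\paragraph{Numbers of Extensions and Exact Algorithms}
An AF has at most $3^{n/3}$ stable or preferred extensions~\cite{BS13,DDLW15}, by the theorem of Moon and Moser~\cite{MM65}. Ulbricht~\cite{Ulbricht21} determined the maximal number of complete extensions of an AF, which is $3^{n/2}$ for even $n$. Lemma~\ref{lem:irr} extends the bound $3^{n/2}$ to frameworks with supports, and proves it for a family that can be listed efficiently. Theorem~\ref{thm:count} is the asymptotic counterpart for collective attacks. The closest algorithmic work is by Gaspers and Li~\cite{GL19}. They list the preferred extensions of an AF in time $O^*(3^{n/3})$, improve on this when there are few mutual attacks, and prove a SETH lower bound for a parameterized subproblem. Lower bounds in terms of treewidth are also known for AFs~\cite{FHM24}. A large number of extensions makes listing expensive, but does not by itself make acceptance expensive. Theorem~\ref{thm:first} provides this step.

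\paragraph{Techniques}
Hashing with sparse parities is used in the isolation lemma for $k$-CNFs of Calabro et al.~\cite{CIKP08}. We use it to spread a prescribed set family over the assignments of a formula. Encoding assignments by blocks of prescribed weight follows the SETH-hardness proof for hitting set by Cygan et al.~\cite{Cygan16}. The proof of Theorem~\ref{thm:count} adapts Lubell's proof of Sperner's theorem~\cite{Lubell66}, and that of Lemma~\ref{lem:irr} is a measure-and-conquer analysis~\cite{FGK09}.

\section{Conclusion}

Under SETH, we have determined the worst-case value of splitting in the presence of collective attacks and supports. For BSAFs with parts of bounded size, evaluating one part after the other is optimal under stable and complete semantics. All grounded extensions can be recovered at the cost of the complete ones, and the base cannot be lowered even for acceptance. Under preferred semantics, supports remove the whole gain that splitting offers for SETAFs. In non-flat ABA, the gain survives only under stable semantics. These are worst-case statements, and they are compatible with large gains on typical instances.

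Several questions remain open. We know $c(j)$ only asymptotically, although each value can be found by a finite search. Our lower bounds for stable and preferred semantics use tails of unbounded size, and we do not determine the bases for AFs or for bipolar AFs with only binary links. Finally, our algorithms for grounded semantics use exponential space, and it would be useful to match their running times in polynomial space.

\appendix

\section{Omitted Proofs of Section~\ref{sec:first}}

\begin{proof}[Proof of Lemma~\ref{lem:quota}]
Suppose that for some $g_0$ the task can be solved in time $O^*(\mu^n)$ for all $g\ge g_0$ and all $C$. Put $\rho=\log_2\lambda\le1$ and define $\gamma>0$ by $\log_2\mu=\rho-5\gamma$. Let $H$ be the binary entropy function. Choose $\eta\in(0,\frac12)$, then an odd integer $d$, and an integer $g\ge g_0$, such that
\[
H(\eta)\le\gamma,\qquad 1+(1-2\eta)^d\le2^\gamma,\qquad g+1\le2^{\gamma g}.
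\]
Fix any $k$. By Theorem~\ref{thm:sparse}, at the cost of a factor $2^{\gamma m}$ it suffices to decide the satisfiability of a $k$-CNF $\varphi$ with $m$ variables and $O(m)$ clauses. Let $n=\lceil m/(\rho-\gamma)\rceil\ge m$. For large $m$ we have $|\cS_n|\ge2^{(\rho-\gamma)n}\ge2^m$. For the analysis only, fix $\cS\subseteq\cS_n$ of size $2^m$. We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$.

\emph{Step 1: hashing.} Let $h\colon\mathbb F_2^n\to\mathbb F_2^m$ be a random map in which each output bit is the sum of $d$ coordinates, all chosen uniformly and independently. If $X$ and $X'$ differ in $pn\ge\eta n$ coordinates, then a given output bit agrees on them with probability
\[
\frac{1+(1-2p)^d}2\le\frac{1+(1-2\eta)^d}2\le2^{\gamma-1},
\]
where the first inequality uses that $d$ is odd. At most $2^{H(\eta)n}$ vectors lie within distance $\eta n$ of a given vector. Hence the number $N$ of pairs $(X,X')\in\cS^2$ with $h(X)=h(X')$ satisfies
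\[
\mathbb E[N]\le2^m2^{\gamma n}+2^{2m}2^{(\gamma-1)m}\le2^{m+\gamma n+1}.
\]
By Cauchy--Schwarz, $|h(\cS)|\ge2^{2m}/N$. Jensen's inequality then gives $\mathbb E[|h(\cS)|]\ge2^{m-\gamma n-1}$.

Choose $y\in\mathbb F_2^m$ uniformly and independently of $h$. Call $X\subseteq[n]$ \emph{good} if $h(X)+y$ satisfies $\varphi$. If $\varphi$ is unsatisfiable, no set is good. If $a$ satisfies $\varphi$, then $a+y\in h(\cS)$ with probability $\mathbb E[|h(\cS)|]/2^m\ge2^{-\gamma n-1}$, and in this event some member of $\cS_n$ is good.

\emph{Step 2: quotas.} Partition $[n]$ into $\lceil n/g\rceil$ blocks of size at most $g$. There are at most $(g+1)2^{\gamma n}$ choices of quotas, and we build one instance for each. Whether $h(X)+y$ satisfies a given clause depends on at most $kd$ coordinates of $X$. Let $U$ be the union of the blocks containing them. Include as patterns all $(U,Z)$ such that $Z\subseteq U$ meets the quotas on $U$ exactly and $h(Z)+y$ violates the clause. This gives at most $2^{kdg}$ patterns per clause, and so at most $Cn$ in total for a constant $C$. Every solution is good. Every good set is a solution of the instance whose quotas are its own block sizes.

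\emph{Step 3: the algorithm.} Draw $(h,y)$ independently $\lceil2^{\gamma n+2}\rceil$ times, and run the supposed algorithm on all resulting instances. Reduce its error to $2^{-n^2}$ by polynomially many repetitions, and accept if some instance is accepted. If $\varphi$ is unsatisfiable, no instance has a solution. If $\varphi$ is satisfiable, then with probability at least $1-e^{-2}$ some instance has a solution in $\cS_n$. Including sparsification, the running time is
\[
O^*\bigl(2^{3\gamma n}\mu^n\bigr)=O^*\bigl(2^{(\rho-2\gamma)n}\bigr)=O^*\bigl(2^{m(\rho-2\gamma)/(\rho-\gamma)}\bigr).
\]
The ratio $(\rho-2\gamma)/(\rho-\gamma)$ is below $1$ and does not depend on $k$. This contradicts SETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Apply Lemma~\ref{lem:quota} with $g_0\ge2/\varepsilon$ and families $\cS_n$ specified below. Given a quota instance with $r$ blocks, each of the following constructions starts from $G_n$ and the attack $(\emptyset,\bot)$. It adds, in polynomial time, $r+O(\sqrt n)$ arguments. Taken as singletons in the order listed, they make the result $F$ an $\varepsilon$-continuation for large $n$.

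No new attack has its head in $[n]$, and every new support has a new argument in its tail. Thus subsets of $[n]$ have the same closure in $F$ as in $G_n$. It follows that a set $E$ attacks (defends) $a\in[n]$ in $F$ if and only if $E\cap[n]$ attacks (defends) $a$ in $G_n$. No conflict-free set contains $\bot$. We write $\mathcal Q_i$ for the set of $t_i$-element subsets of $B_i$.

\paragraph{Construction I: all problems of item 1 except $\Skept_\prf$.}
Let $\cS_n=\hat\sigma(G_n)$. Add the arguments $z_1,\dots,z_r,q,f$ and the following links:
\begin{itemize}
\item the attacks $(Q,z_i)$ for $Q\in\mathcal Q_i$, and $(z_i,q)$, for $1\le i\le r$;
\item the support $(f,q)$, and the support $(Z\cup\{q\},\bot)$ for each pattern $(U,Z)$.
\end{itemize}
Let $E$ be admissible with $q\in E$. As $E$ is closed, it contains no set $Z$ of a pattern. Each $\{z_i\}$ is a closed attacker of $q$, so $E$ attacks $z_i$ and contains a member of $\mathcal Q_i$. Thus $E\cap[n]$ is an upper solution. Every complete extension contains the unattacked argument $f$, and hence $q$. So if the instance has no solution, then $q$ lies in no admissible set, and $F$ has no complete, grounded or stable extension.

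Conversely, let $X\in\hat\sigma(G_n)$ be a solution and put $E=X\cup\{q,f\}$. This set is closed and conflict-free. It attacks $\bot$ and all $z_i$, and it defends $q$ and $f$. On $[n]$ it attacks and defends the same arguments as $X$ does in $G_n$. Hence $E\in\hat\sigma(F)$. For $\sigma=\prf$, pass to a preferred superset of $E$. For $\sigma=\grd$, pass to a grounded subset, which is complete and so contains $q$. In all cases some $\sigma$-extension contains $q$.

Thus credulous acceptance of $q$ separates the two cases of Lemma~\ref{lem:quota}. For $\sigma\ne\prf$, so does skeptical acceptance of $\bot$, which holds exactly if there is no $\sigma$-extension.

\paragraph{Construction II: $\Skept_\prf$.}
Let $\cS_n=\adm(G_n)$. Add the arguments $p,z_0,\dots,z_r,y,q$, put $\mathcal Q_0=\{\{p\}\}$, and add:
\begin{itemize}
\item the attacks $(z_i,y)$ for $0\le i\le r$, and $(y,q)$;
\item the supports $(Q\cup\{z_i\},\bot)$ for $0\le i\le r$ and $Q\in\mathcal Q_i$, and $(Z\cup\{p\},\bot)$ for each pattern $(U,Z)$.
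\end{itemize}
The set $\{z_0\}$ is closed and unattacked, so $y$ lies in no admissible set.

If $X\in\adm(G_n)$ is a solution, then $X\cup\{p\}$ is admissible. A preferred superset contains a member of each $\mathcal Q_i$ and therefore no $z_i$. It does not attack the closed set $\{y\}$, so it does not contain $q$.

Conversely, let $E$ be preferred with $q\notin E$. Then $E$ contains no $z_i$, since otherwise $E\cup\{q\}$ would be admissible. Each set $E\cup\{z_i\}$ is conflict-free and defends its members, so by maximality of $E$ it is not closed. Hence $E$ contains a member of each $\mathcal Q_i$. In particular $p\in E$, so $E$ contains no set $Z$ of a pattern. Thus $E\cap[n]$ is an upper solution. So skeptical acceptance of $q$ separates the two cases.

\paragraph{Construction III: item 2.}
Let $\cS_n=\{X^+\mid X\in\com(G_n)\}$. A complete extension $X$ is determined by $X^+$, so $|\cS_n|=|\com(G_n)|$. Consider the following $O(n)$ \emph{conditions}: $(B_i\setminus Q,z_i)$ for all $i$ and $Q\in\mathcal Q_i$, and $(U\setminus Z,q)$ for all patterns $(U,Z)$. Take a set $W$ of $O(\sqrt n)$ new arguments, and assign to each condition its own two-element subset of $W$. Add the arguments of $W$, then $z_1,\dots,z_r,q,f$, and the following links:
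\begin{itemize}
\item the attack $(w,w)$ for each $w\in W$;
\item for each condition $(K,a)$ with assigned pair $\{u,v\}$, the attack $(\{u,v\},a)$ and the supports $(\{u,v\},x)$ for $x\in K$;
\item the supports $(z_i,\bot)$ for $1\le i\le r$, and $(f,q)$.
\end{itemize}
Since $G_n$ has no supports, $\cl(\{u,v\})=\{u,v\}\cup K$ for each condition, and each $\{w\}$ with $w\in W$ is closed. Let $E$ be conflict-free and put $Y=E^+\cap[n]$. Then $E$ neither contains, attacks nor defends a member of $W$. It defends $z_i$ if and only if $Y\cap B_i$ is contained in no member of $\mathcal Q_i$, that is, if and only if $|Y\cap B_i|>t_i$. It defends $q$ if and only if $Y$ meets $U\setminus Z$ for all patterns.

A complete extension contains $f$ and $q$. It contains no $z_i$, since $z_i$ supports $\bot$, and hence it defends no $z_i$. Its set $Y$ is therefore a lower solution. Conversely, if $X\in\com(G_n)$ and $X^+$ is a solution, then $X\cup\{q,f\}$ is closed, conflict-free and defends exactly its members. We conclude as in Construction~I.
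\end{proof}

In all three constructions, every new support whose tail meets $[n]$ has head $\bot$. Suppose that $G_n$ has width at most $b$. Then so has $F$: take $\{\bot\}$, then the parts of $G_n$, then the new singletons. Moreover, $F$ has at most $(1+\varepsilon)n+1$ arguments, where $\varepsilon>0$ is arbitrary. So the base of the respective problem is at least $\lambda$ on every class that contains the constructed frameworks. We use Theorem~\ref{thm:first} and Lemma~\ref{lem:quota} in this form below.

\section{Omitted Proofs of Section~\ref{sec:width}}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
A closed set $E$ contains $T$ if and only if it contains $\cl(T)$. So $E^+$ is the same in $F$ and in $F^c$. In both frameworks, $E$ defends $a$ if and only if $E^+$ meets $\cl(T)$ for all $(T,a)\in R$. This proves the first claim. For the second, let $(T,h)\in R$. Then $T\subseteq P_{\ell(h)}$, and this prefix is closed, so $\cl(T)\subseteq P_{\ell(h)}$.
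\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $L_i$ be the set of complete extensions of the restriction of $F^c$ to $P_i$, with $L_0=\{\emptyset\}$. The function $c$ is non-decreasing, since one can add isolated arguments. By Theorem~\ref{thm:setaf}, $L_i$ arises by continuing each member of $L_{i-1}$ in at most $c(|A_i|)\le c_b^{|A_i|}$ ways. For fixed $b$, these continuations are found in polynomial time. We thus list $L=\com(F^c)$ in time $O^*(c_b^n)$. By Lemma~\ref{lem:close}, $\com(F)$ consists of the closed members of $L$.

We define a digraph on $L$. Let $E\in L$, and let $X\not\subseteq E$ be a subset of a single part such that $E\cup X$ is admissible in $F^c$. Draw an arc from $E$ to the least complete superset of $E\cup X$ in $F^c$. Each vertex has at most $2^bn$ outgoing arcs, and they can be computed in polynomial time.

We claim that, for $E,E'\in L$, we have $E\subsetneq E'$ if and only if there is a non-empty path from $E$ to $E'$. Arcs lead to proper supersets, which gives one direction. Let $E\subsetneq E'$, let $A_i$ be the first part on which they differ, and put $X=E'\cap A_i$. Attacks on $P_i$ have their tails in $P_i$, so $E'\cap P_i$ is admissible in $F^c$. Thus $E\cup X=E\cup(E'\cap P_i)$ is a union of admissible sets. It is contained in $E'$, so it is conflict-free and hence admissible. Its least complete superset $E''$ satisfies $E\subsetneq E''\subseteq E'$. The claim follows by induction on $|E'\setminus E|$.

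The grounded extensions of $F$ are therefore the closed members of $L$ that cannot be reached from a closed member by a non-empty path. One graph search finds them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $n=|A|$. We begin with the upper bounds.

\paragraph{Base $2$ for ABA and BSAFs of any width.}
For $a\in A$ and $Y\subseteq A$, let $\tau_a(Y)$ state that some closed subset of $Y$ attacks $a$. It holds if and only if $Y$ is itself closed and attacks $a$, or $\tau_a(Y\setminus\{y\})$ holds for some $y\in Y$. All values can thus be tabulated in time $O^*(2^n)$. A set $E$ defends $a$ if and only if $\tau_a(A\setminus E^+)$ fails, so we obtain all admissible, complete and stable sets. The same kind of recurrence determines which sets have a complete subset and which have an admissible superset. This yields the grounded and the preferred extensions.

\paragraph{Base $s_b$ for stable semantics in all three rows.}
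Let $L_i$ consist of the sets $E\subseteq P_i$ with $E^+\cap P_i=P_i\setminus E$. Attacks on a prefix have their tails in that prefix, so $E\in L_i$ implies $E\cap P_{i-1}\in L_{i-1}$. The family $L_i$ is an antichain: if $E\subsetneq E'$ were both members, then $E'$ would attack the elements of $E'\setminus E$. By Sperner's theorem, each member of $L_{i-1}$ has at most $s(|A_i|)$ continuations in $L_i$, which we find by trying all subsets of $A_i$. The stable extensions are the closed members of the last list. The algorithm only computes $E^+$ and $\cl(E)$, so it applies to ABA as well.

\paragraph{The remaining upper bounds.}
The entries $c_b$ follow from Proposition~\ref{prop:list}. The preferred extensions of any framework form an antichain, so Theorem~\ref{thm:setaf} and Sperner's theorem list those of a SETAF part by part in time $O^*(s_b^n)$. For SETAFs, $\Cred_\com=\Cred_\prf$, and the unique grounded extension is computable in polynomial time.

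\paragraph{Lower bound $s_b$.}
Assume $s_b>1$, and choose $j\le b$ with $s_b=s(j)^{1/j}$. Let $G_n$ consist of $\lfloor n/j\rfloor$ copies of $M_j$ from Example~\ref{ex:M}, padded with isolated arguments. Its stable and preferred extensions coincide, and there are $s_b^{n-O(1)}$ of them. Apply Lemma~\ref{lem:quota} to this family. Given a quota instance, add the arguments $z_1,\dots,z_r,q,q'$ and the attacks $(Q,z_i)$ for $Q\in\mathcal Q_i$, $(z_i,q)$ for all $i$, $(Z,q)$ for all patterns $(U,Z)$, and $(q,q')$. The result is a SETAF of width at most $b$.

If $X\in\stb(G_n)$ is a solution, then $X\cup\{q\}$ is stable, hence complete and preferred, and it omits $q'$. Now suppose that there is no solution. An admissible set containing $q$ would restrict to an upper solution, so there is no such set. Let $E$ be preferred. By Theorem~\ref{thm:setaf}, $X=E\cap[n]$ is preferred, and so stable, in $G_n$. It is not an upper solution. Either it contains the set $Z$ of a pattern, or $|X\cap B_i|<t_i$ for some $i$. In the second case, $X$ attacks every $Q\in\mathcal Q_i$, so $z_i\in E$. In both cases $E$ attacks $q$, and so $q'\in E$. Since stable extensions are preferred, they contain $q'$ too.

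Thus credulous acceptance of $q$ and skeptical acceptance of $q'$ give all entries $s_b$ in the first row. The entries for stable semantics in the other rows follow, since SETAFs are a special case.

\paragraph{Lower bounds for BSAFs.}
For complete and grounded semantics, choose $j\le b$ with $c_b=c(j)^{1/j}$. Apply Theorem~\ref{thm:first} to $\lfloor n/j\rfloor$ copies of a SETAF with $j$ arguments and $c(j)$ complete extensions, padded with isolated arguments. For preferred semantics, apply it to the framework without links, which has width $1$ and $2^n$ admissible sets. The latter bound carries over to ABA.

\paragraph{Lower bound $2$ for complete and grounded semantics in ABA.}
Apply Lemma~\ref{lem:quota} with $\cS_n=2^{[n]}$. If some pattern has $Z=\emptyset$, the instance has no solution and we reject. Otherwise take the assumptions $\bot,1,\dots,n,u,q$, with distinct new sentences as contraries, further sentences $p_1,\dots,p_r$, and the rules
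\begin{gather*}
\overline\bot\leftarrow,\qquad \overline x\leftarrow x\quad(x\in[n]\cup\{u\}),\qquad \overline q\leftarrow u,p_1,\dots,p_r,\\
p_i\leftarrow Q\quad(Q\in\mathcal Q_i),\qquad \bot\leftarrow Z,u\quad((U,Z)\text{ a pattern}).
\end{gather*}
The listed order of the assumptions is a splitting sequence with singleton parts. The only conflict-free sets are $\emptyset$ and $\{q\}$. Both are closed and attack exactly $\bot$. They do not defend $\bot$, nor any $x\in[n]\cup\{u\}$, since $\{x\}$ is a closed attacker of $x$. A set without $\bot$ is a closed attacker of $q$ if and only if it contains $u$ and its intersection with $[n]$ is an upper solution. Hence there is a unique complete extension. It is $\emptyset$ if the instance has a solution and $\{q\}$ otherwise. So credulous and skeptical acceptance of $q$ both decide the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
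The first claim follows from Lemma~\ref{lem:close}, and Example~\ref{ex:M} gives $c(j)\ge s(j)$. Consider a SETAF with $j$ arguments, where $j$ is large. Call a complete extension $E$ \emph{typical} if both $E$ and $E^+$ have at least $j/2-j^{2/3}$ elements. The map $E\mapsto E^+$ is injective on complete extensions. By Hoeffding's inequality, at most $2\cdot2^je^{-2j^{1/3}}=o(s(j))$ complete extensions are therefore not typical.

Order the arguments uniformly at random. Say that the order \emph{marks} $E$ if $E$ is an initial segment and the next argument lies in $E^+$. In that case no longer initial segment is conflict-free. So each order marks at most one complete extension. A typical $E$ is marked with probability
\[
\binom{j}{|E|}^{-1}\frac{|E^+|}{j-|E|}\ \ge\ \frac1{s(j)}\cdot\frac{j/2-j^{2/3}}{j/2+j^{2/3}}.
\]
These probabilities sum to at most $1$. Hence there are at most $(1+o(1))s(j)$ typical extensions, and $c(j)=(1+o(1))s(j)$.

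Let $N$ be either $s$ or $c$, and put $\delta(j)=\frac1j\ln(2^j/N(j))$. We have $\delta(j)>0$ for all $j$. For $c$, this is because a SETAF in which the set of all arguments is complete has no attacks, and thus no other complete extension. By Stirling's formula,
\[
\delta(j)=\frac{\ln(\pi j/2)+o(1)}{2j}.
\]
Since $\delta$ is positive and tends to $0$, any minimizer of $\delta$ on $\{1,\dots,b\}$ tends to infinity with $b$. For each $\xi>0$, the function $(\ln(\pi j/2)-\xi)/(2j)$ is eventually decreasing and eventually below $\delta(j)$. So for large $b$ the minimum lies between $(\ln(\pi b/2)-\xi)/(2b)$ and $\delta(b)$. It therefore equals $(\ln(\pi b/2)+o(1))/(2b)$, which is the last claim.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:pair}}

For a pairwise BSAF, consider the digraph on $A$ whose arcs are the attacks with one-element tails. Let $N^+(u)$ and $N^-(u)$ be the sets of out- and in-neighbours of $u$. Let $U_0$ be the set of arguments that have no loop and are not in $\emptyset^+$. A conflict-free set contains the tail of no dormant attack. Hence the conflict-free sets are the independent subsets $E$ of $U_0$, and they satisfy $E^+=\emptyset^+\cup\bigcup_{v\in E}N^+(v)$.

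\begin{proof}[Proof of Lemma~\ref{lem:irr}]
For $U\subseteq U_0$ and $V\subseteq A$, let $f(U,V)$ count the independent sets $I\subseteq U$ in which each member has an out-neighbour in $V$ that is an out-neighbour of no other member. The number of irredundant sets is $f(U_0,A\setminus\emptyset^+)$. Put $\alpha=\sqrt3$ and $\beta=5/4$. As $\beta<\alpha$, it suffices to prove
\[
f(U,V)\le w(U,V):=\alpha^{|U|}\beta^{|V\setminus U|}.
\]
We use induction on $|U|$. The case $U=\emptyset$ is clear.

Let $u\in U$. There are $f(U\setminus\{u\},V)$ counted sets that avoid $u$. The number of those that contain $u$ is at most
\[
f\bigl(U\setminus(\{u\}\cup N^+(u)\cup N^-(u)),\ V\setminus(\{u\}\cup N^+(u))\bigr).
\]
Also, a vertex without an in-neighbour in $U$ can be deleted from $V$ without changing $f$. Deleting a vertex of $U$ from both sets multiplies $w$ by $1/\alpha$. Deleting it from $U$ alone multiplies $w$ by at most $\beta/\alpha$. Deleting a vertex of $V\setminus U$ multiplies $w$ by $1/\beta$. In each case below we check that the factors of the branches sum to at most $1$.

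\emph{Case 1: there is an arc inside $U$.}
\begin{itemize}
\item Suppose that for some arc $u\to v$ inside $U$, the vertex $u$ has no in-neighbour in $U$. Avoiding $u$ deletes it from both sets. Taking $u$ deletes $u$ and $v$ from both sets. The sum is at most $1/\alpha+1/\alpha^2<0.92$.
\item Suppose that for some arc $u\to v$ inside $U$, the vertex $u$ has an in-neighbour $x\in U\setminus\{v\}$. Taking $u$ now also deletes $x$ from $U$. The sum is at most $\beta/\alpha+\beta/\alpha^3<0.97$.
\item Otherwise, take any arc $u\to v$ inside $U$. Then $v$ is the unique in-neighbour of $u$ in $U$. The same reasoning applies to the arc $v\to u$, so $u$ is the unique in-neighbour of $v$ in $U$. Branch into taking $u$, taking $v$, and taking neither. Each branch deletes both vertices from both sets. The sum is at most $3/\alpha^2=1$.
\end{itemize}

\emph{Case 2: there is no arc inside $U$.} Replacing $V$ by $V\setminus U$ changes neither $f$ nor $w$, so assume $U\cap V=\emptyset$. Take any $u\in U$.
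\begin{itemize}
\item If $u$ has no out-neighbour in $V$, it cannot be taken. The only factor is $1/\alpha$.
\item If $u$ has at least two out-neighbours in $V$, the sum is at most $1/\alpha+1/(\alpha\beta^2)<0.95$.
\item Suppose that $u$ has exactly one out-neighbour $y$ in $V$, and $y$ has another in-neighbour $x\in U$. A counted set that contains $u$ avoids $x$. The sum is at most $1/\alpha+1/(\alpha^2\beta)<0.85$.
\item Suppose that $u$ has exactly one out-neighbour $y$ in $V$, and $y$ has no other in-neighbour in $U$. Both branches delete $u$ and $y$. The sum is $2/(\alpha\beta)<0.93$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Subsets of irredundant sets are irredundant. So we can list the irredundant sets by adding arguments in increasing order, in polynomial time per set. By Lemma~\ref{lem:irr}, this takes time $O^*(3^{n/2})$.

\paragraph{Complete semantics.}
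A complete extension $E$ has an irredundant subset $I$ with $I^+=E^+$, and $E$ is the set of arguments defended by $I$. We compute this set for each $I$ and test it for completeness.

\paragraph{Grounded semantics.}
Let $\mathcal Y=\{I^+\mid I\text{ irredundant}\}$. This family contains $E^+$ for every conflict-free $E$. For $Y\in\mathcal Y$ and $v\in A$, draw an arc from $Y$ to $Y\cup N^+(v)$ whenever the latter is a different member of $\mathcal Y$. Let $E$ and $E'$ be complete. If there is a non-empty path from $E^+$ to $E'^+$, then $E^+\subsetneq E'^+$, and so $E\subsetneq E'$ by monotonicity of defence. If $E\subsetneq E'$, then $E^+\ne E'^+$, and adding the elements of $E'\setminus E$ to $E$ one at a time yields such a path. One graph search thus finds the minimal complete extensions.

\paragraph{The remaining upper bounds.}
Let $E$ be admissible with $a\in E$, and let $I\subseteq E$ be irredundant with $I^+=E^+$. The set $\cl(I\cup\{a\})$ lies between $I$ and $E$. It attacks the same arguments as $E$, so it is admissible. Testing this set for each $I$ decides $\Cred_\prf$. Stable extensions are maximal independent subsets of $U_0$. There are at most $3^{n/3}$ of those~\cite{MM65}, and they can be listed in polynomial time per set~\cite{TIAS77}. The bound $2$ for $\Skept_\prf$ was shown in the proof of Theorem~\ref{thm:width}.

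\paragraph{Lower bound $2$.}
Construction~II, applied to the framework without links, gives pairwise BSAFs of width $1$.

\paragraph{Lower bound $\sqrt3$.}
Let $G_n$ consist of $\lfloor n/2\rfloor$ mutually attacking pairs and at most one isolated argument. It has $3^{\lfloor n/2\rfloor}$ complete extensions. In Construction~III, all attacks with two-element tails are dormant. So it gives pairwise BSAFs of width at most $2$ with tails of size at most $2$. This settles complete and grounded semantics.

For $\Cred_\prf$ we add further supports to these frameworks. For each $i$ and each set of $t_i+1$ non-isolated arguments in $B_i$, let $T$ be the set of their attackers in $G_n$, and add the support $(T\cup\{q\},\bot)$. The closure of an attack tail never contains $q$, so these closures do not change. Let $E$ be admissible with $q\in E$, and put $Y=E^+\cap[n]$. Since $E$ is closed, $|Y\cap B_i|\le t_i$ for all $i$. Since $E$ defends $q$, the set $Y$ meets $U\setminus Z$ for all patterns. So $Y$ is a lower solution. Conversely, if $X\in\com(G_n)$ and $X^+$ is a solution, then $X\cup\{q,f\}$ contains none of the new tails and remains admissible.

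\paragraph{Lower bound $\sqrt[3]3$.}
Let $G_n$ consist of $\lfloor n/3\rfloor$ copies of $M_3$, padded with isolated arguments. This is an AF with $3^{\lfloor n/3\rfloor}$ stable extensions, all of the same size. Apply Lemma~\ref{lem:quota} with $\cS_n=\stb(G_n)$. If the quotas do not sum to this size, no solution lies in $\cS_n$ and we reject. Otherwise add $\bot$ with the attack $(\emptyset,\bot)$, and an unattacked argument $f$. Add the support $(T\cup\{f\},\bot)$ whenever $T$ is the set $Z$ of a pattern or a $(t_i+1)$-element subset of a block $B_i$. The result is pairwise and has width at most $3$.

Its stable extensions are the sets $X\cup\{f\}$ where $X\in\stb(G_n)$ exceeds no quota and contains no set $Z$ of a pattern. Since $|X|=\sum_it_i$, these sets $X$ are exactly the solutions in $\cS_n$. So credulous acceptance of $f$ and skeptical acceptance of $\bot$ both solve the task of Lemma~\ref{lem:quota}.
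\end{proof}

\end{document}
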